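# Waterfall Bandits without Monotonicity: Optimal Regret from Any Approximation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher who sells ads in a waterfall can learn demand online by giving upper confidence bounds to an offline approximation algorithm. This recipe, like most work on combinatorial bandits with approximation oracles, needs the reward to be monotone in the unknown parameters. We remove that assumption. For every problem in which an agent adaptively probes $N$ independent items with $k$ outcomes each, we turn any $\gamma$-approximation oracle into a learner whose scaled $n$-step regret is $\tilde O(N^{3/4}\sqrt{kn})$ plus a lower-order term. The learner makes polynomially many oracle calls and needs only a known way to reach each item. To our knowledge, the best previous rate in this generality was $n^{2/3}$. We also prove a lower bound of $\tilde\Omega(N^{3/4}\sqrt n)$ for black-box learners, so both exponents are optimal.

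## 1 Introduction

In a waterfall, a publisher offers an ad slot to ad networks one at a time, each at its own price, until one accepts. Kveton et al. [12] studied how to learn a good waterfall for $K$ networks and $M$ prices. Their algorithm, WaterfallUCB1, passes optimistic acceptance probabilities to a $\gamma$-approximation oracle. Its regret against $\gamma$ times the optimum is $O(MK\sqrt{n\log n})$.

The first step of their proof is that raising an acceptance probability cannot lower revenue. The same property supports cascading bandits [13], combinatorial bandits with triggered arms [4, 19], and general frameworks for learning in stochastic optimization [1, 8]. It tells the learner in which direction to be optimistic, and it is easily lost:

- A contract may force a cheap network ahead of an expensive one. Its acceptance then lowers revenue, although the same offer raises revenue when it comes last.
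- The objective may penalize both overdelivery and underdelivery of impressions.
- In sequential planning, an outcome may be good under one policy and bad under another.

We ask whether an offline approximation algorithm is enough for $\sqrt n$ regret with no structure in the reward. We show that it is, and we determine the cost.

- We propose **DitherReplay**, which applies to every probing problem with independent, finitely supported items. Its scaled regret has leading term $\tilde O(N^{3/4}\sqrt{kn})$ (Theorem 1). For waterfalls this is $\tilde O((MK)^{3/4}\sqrt n)$, under any constraints that leave every offer reachable.
- We replace optimism by two devices. *Dithering* draws random models so that, with non-negligible probability, an unknown optimal action looks almost as good as it is. *Replay* collects fresh data, and we show that adaptive exploration can spoil only $\tilde O(\sqrt N)$ fresh data sets.
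- We prove that, for any fixed $\gamma<1$, every black-box learner with polynomially many oracle calls has worst-case regret $\tilde\Omega(N^{3/4}\sqrt n)$ (Theorem 2). For monotone problems, $\tilde O(\sqrt{Nn})$ bounds are known [8].

## 2 Waterfalls and Other Probing Problems

Let $E$ be a set of $N\ge2$ *items*, each with an outcome in $[k]$, where $k\ge 2$. A *model* $u=(u_e)_{e\in E}$ assigns a distribution on $[k]$ to each item. Outcomes are independent.

An *action* is a possibly randomized procedure that probes distinct items one at a time, sees their outcomes, and stops. It earns a reward in $[0,1]$ determined by these outcomes and its own coins. Let $r_A(x)$ be the mean reward of action $A$ when the outcome vector is $x$. Its expected reward under $u$ is
$$f(A,u)=\sum_{x\in[k]^E}r_A(x)\prod_{e\in E}u_e(x_e).\tag{1}$$
This function is affine in each $u_e$. The set $\mathcal A$ of feasible actions is arbitrary, except that we assume maxima over it are attained.

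In a waterfall, an item is a network–price pair and its outcome is acceptance or rejection, so $N=MK$ and $k=2$. An action calls each network at most once. Independent valuations therefore give the same observations as independent items. Other examples are stochastic knapsack, stochastic matching, and finite-horizon factored Markov decision processes with a separate transition table at each stage.

### 2.1 Oracles

A *$\gamma$-approximation oracle* takes a model $u$ and returns an action $A\in\mathcal A$ with
$$f(A,u)\ge\gamma\max_{A'\in\mathcal A}f(A',u).$$
The learner can execute and simulate this action. Nothing else is assumed. In particular, the choice among valid answers may depend on earlier calls, as it does for a warm-started solver.

## 3 Probing Bandit

The true model $\bar w$ is unknown. At each time $t\in[n]$, the learner plays an action $A_t$ on fresh outcomes drawn from $\bar w$. It sees its reward and the outcomes of the probed items only. Let $A^*$ maximize $f(\cdot,\bar w)$, and let $f^*=f(A^*,\bar w)$. As in [12], the *scaled regret* is
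$$R^\gamma(n)=n\gamma f^*-\mathbb E\sum_{t=1}^nf(A_t,\bar w).$$

For every item $e$, the learner is given an action $A_e\in\mathcal A$ that probes $e$ with probability at least $\beta>0$. The initialization of WaterfallUCB1 uses such actions with $\beta=1$. A learner is *black-box* if it knows $\mathcal A$ only through the actions $A_e$ and the answers of the oracle, and plays only these.

**Naive Solutions.** Exploring all items and then committing gives regret of order $n^{2/3}$. Optimism over a whole confidence box gives $\sqrt n$, but it calls the oracle at exponentially many corners.

Using only the upper corner gives linear regret. Suppose that one action makes an offer at price $0.1$, which is never accepted, and then sells surely at price $1$. Another sells surely at price $0.9$. Once the upper confidence bound of the cheap offer exceeds $1/9$, an exact oracle chooses the second action. The offer is never observed again.

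## 4 DitherReplay Algorithm

Let $C$ be a sufficiently large absolute constant, and set
$$d=Nk,\qquad \lambda=\lceil C\ln(nd)\rceil,\qquad \varepsilon=n^{-1/2},\qquad R=\lceil100\sqrt N\lambda^{3/2}\rceil.$$
Let $m_0$ be the least power of two that is at least $16d^6\lambda$. Let $m_1$ be the least power of two that is at least $\max\{m_0,Cd^2\lambda\sqrt n\}$. Phase $j$ uses
$$\varepsilon_j=2^{-j},\qquad \ell_j=\lambda/\varepsilon_j^2,\qquad \tau_j=\lambda/\varepsilon_j.$$
The last phase $J$ is the largest integer with $\varepsilon_J\ge\lambda^2N^{3/4}\sqrt{k/n}$. We may assume $J\ge0$, since otherwise Theorem 1 is trivial.

**Estimates.** The algorithm keeps a *log* of some of its steps. Let $T(e)$ be the number of logged steps at which $e$ was probed, and let $m_e$ be $T(e)$ rounded down to a power of two. Item $e$ is *rare* if $m_e\le m_1$ and *frequent* otherwise.

Time is divided into *epochs*. Let $\hat w_e$ be the empirical distribution of the first $m_e$ outcomes of $e$ seen *in the current epoch*.

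**Dithered models.** A dithered model $u$ is drawn as follows. For a frequent item, use the smoothed estimate
$$u_e(i)=\frac{m_e\hat w_e(i)+\lambda}{m_e+k\lambda}.\tag{2}$$
For a rare item, let $c_e=\sqrt{\lambda/m_e}$ and let $i_e$ maximize $\hat w_e$. For $i\ne i_e$, set
$$u_e(i)=(\hat w_e(i)-2c_e)^++4d\,c_e\,\xi_{e,i},\tag{3}$$
where the $\xi_{e,i}$ are independent $\mathrm{Bernoulli}(1/d)$ variables. The remaining mass goes to $i_e$. This defines a distribution, because $\hat w_e(i_e)\ge1/k$ and $m_e\ge m_0$ gives
$$\delta_e:=4kd\,c_e\le\min\{1/k,\,1/N\}.\tag{4}$$

**Proposals.** To make a proposal, draw $\lceil8\lambda/\varepsilon\rceil$ dithered models and call the oracle on each. Estimate the value of each answer under its own model by $\lambda n$ simulations. Return the action $A$ with the largest estimate, together with that estimate $V$.

**Algorithm 1 (DitherReplay).**

1. For each $e$, play $A_e$ until it has probed $e$ on $m_0$ steps, and log all these plays. Set $V_{\rm low}=0$, and let $A_{\rm best}$ be any $A_e$.
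2. For each phase $j=0,\dots,J$, carry out $R$ epochs as follows.
   - **(a) Replay.** For each logged step, play its action eight times. Do not log these plays.
   - **(b) Propose.** Make a proposal $(A,V)$. If $V<V_{\rm low}$, end the epoch.
   - **(c) Run.** Play $A$ repeatedly and log the steps. After each step, check the following in order.
     - If the sum of $V-\text{reward}$ over the run exceeds $3\tau_j$, the run is *refuted*. Go to (b).
     - If the run has lasted $\ell_j$ steps, it *survives* and the epoch ends. In that case, if $V-4\varepsilon_j>V_{\rm low}$, set $V_{\rm low}=V-4\varepsilon_j$ and $A_{\rm best}=A$.
     - If some $m_e$ has changed, the run is *interrupted*. Go to (b).
3. Play $A_{\rm best}$ for the remaining time.

The algorithm stops at time $n$. If a replay yields fewer than $T(e)$ outcomes of some item, the algorithm goes to step 3. We show that this is unlikely.

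## 5 Analysis

**Theorem 1.** *For every probing problem, every $\gamma\in(0,1]$ and every $\gamma$-approximation oracle, DitherReplay satisfies*
$$R^\gamma(n)=O\!\left(N^{3/4}\sqrt{kn}\,\lambda^2+(Nk)^8\lambda^5/\beta\right),\qquad\lambda=O(\log(nNk)).$$
*It is black-box and makes $O(\lambda n^{3/2})$ oracle calls. Its other work is polynomial in $n$, $N$, $k$ and the time to simulate an action.*

*Proof outline.* The full argument is in Appendix A. The first lemma takes the place of monotonicity for rare items.

**Lemma 1 (dithering).** *Let $w^\dagger$ be a model that equals (2) on frequent items and satisfies $\|w_e^\dagger-\hat w_e\|_\infty\le2c_e$ on rare items. For any fixed action $A$, a dithered model $u$ satisfies*
$$\Pr\big[f(A,u)\ge f(A,w^\dagger)-\varepsilon\big]\ge\varepsilon/8.$$

Dithering inflates errors by a polynomial factor, which is too costly for frequent items. For those we use the sampling error itself. With constant probability, fresh data overestimate the value of $A^*$ by about one standard deviation. Further exploration can erase this margin by correcting only the favorable errors. But it must then update either many items or items that carry much of the variance. Both resources are limited, which gives the second lemma.

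**Lemma 2 (replay).** *On an event of probability at least $1-1/n$, every completed phase contains an epoch in which all proposals satisfy $V\ge\gamma f^*-3\varepsilon$.*

It follows that a run in phase $j$ has regret $O(\tau_j)$. A decomposition over probed items then shows that one pass through the log costs $\tilde O(Nk/\varepsilon_j)$, up to a lower-order term. There are $\tilde O(\sqrt N)$ passes per phase, and step 3 costs $O(n\varepsilon_J)$. The choice of $J$ balances these terms. ∎

The next theorem shows that the factor $N^{3/4}$ is necessary.

**Theorem 2.** *There are absolute constants $c,C'>0$ such that the following holds. Let $\gamma\in(0,1)$, $q\ge1$ and $\Lambda=2\ln(10qN)$, and suppose that $N\ge C'\Lambda^5$ and $n\ge N^{3/2}$. For every black-box learner that makes at most $q$ oracle calls, there are a probing problem with $k=2$ and $\beta=1$, and a $\gamma$-approximation oracle, such that*
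$$R^\gamma(n)\ge c\,\gamma(1-\gamma)\,N^{3/4}\sqrt n\,/\,\Lambda^{5/4}.$$

The proof is in Appendix B. The oracle there remembers earlier calls but does not see the learner's observations. For fixed $k$ and $\gamma<1$, the two theorems match up to logarithmic factors when $n$ is a sufficiently large polynomial in $N$.

The actions $A_e$ are also necessary. Let the outcome vector be a fixed string $x\in\{0,1\}^N$, drawn uniformly at the start. One action probes nothing and earns $1/2$. A hidden action probes everything and earns $1$ exactly when it sees $x$. An exact oracle needs to reveal the hidden action only when the queried model gives $x$ probability above $1/2$. A query does this for at most one string. Without the actions $A_e$, the regret is therefore at least $(1-q2^{-N})n/2$.

## 6 Related Work

Scaled regret with approximation oracles was studied for linear objectives by Kakade, Kalai and Ligett [10]. Chen et al. [3, 4] and Wang and Chen [19] developed it for stochastic combinatorial bandits with monotone nonlinear rewards. The waterfall analysis of [12] belongs to this line.

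The closest work is that of Agarwal, Ghuge and Nagarajan [1], who treat general adaptive monotone problems and obtain $\tilde O(N\sqrt n)$ regret for fixed $k$. Hu and Ghuge [8] improve this to $\tilde O(\sqrt{Nn})$, for oracles that satisfy a transfer property. Theorem 1 needs neither monotonicity nor a condition on the oracle. Guo et al. [6] bound the sample complexity of arbitrary objectives on product distributions, and Nie et al. [14] convert robust offline algorithms into bandit algorithms. Both approaches lead to $n^{2/3}$ regret.

Thompson sampling does not need monotonicity, but it can have linear scaled regret with an approximation oracle [20]. Positive results cover special oracles [11, 16]. Even with an exact oracle, its regret can contain a term exponential in the dimension [21].

We borrow several ideas. Drawing many models and keeping the best appears in optimistic posterior sampling [2]. Updating estimates when counts double is as in [9]. Replay is a form of sample splitting, familiar from adaptive data analysis [5]. Our lower bound is inspired by the attacks in that area [7, 18], and it uses the potential from the perceptron mistake bound [15].

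## 7 Conclusions

An offline approximation algorithm suffices for $\sqrt n$ regret in every probing problem with independent, reachable, finitely supported items. Without monotonicity, the optimal black-box dependence on the number of items is $N^{3/4}$.

Several questions remain. We have not optimized the additive term in Theorem 1, and it is too large for practical use. The lower bound uses $k=2$, $\gamma<1$ and an oracle with memory. We do not know whether exact or memoryless oracles allow a better rate. Independence between items is essential to our proof.

## A Appendix: Proof of Theorem 1

### A.1 Proof of Lemma 1

For rare $e$ and $i\neq i_e$, the difference $w_e^\dagger(i)-(\hat w_e(i)-2c_e)^+$ lies in $[0,4c_e]$. Let $Q$ be the law under which the $\xi_{e,i}$ are independent Bernoulli variables whose means are these differences divided by $4dc_e$. Each mean is at most $1/d$.

Under $Q$, the vectors $u_e$ are independent and have means $w_e^\dagger$. By (1),
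$$\mathbb E_Qf(A,u)=f(A,w^\dagger).$$
Since $f\in[0,1]$, the event in the lemma has $Q$-probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. The density of $Q$ with respect to the law used by the algorithm is at most $(1-1/d)^{-d}\le4$. The claim follows. ∎

### A.2 The good event

Give each item an independent tape of i.i.d. outcomes in each epoch, and let each probe read the next entry. The tapes of an epoch are independent of everything before it.

Let $g_e(i)\in[0,1]$ be the expected reward of $A^*$ under $\bar w$, given that $e$ has outcome $i$. Let $v_e$ be the variance of $g_e$ under $\bar w_e$. Within an epoch, let $\hat w_e^{\,m}$ be the empirical law of the first $m$ tape entries, and put
$$D_e(m)=\langle g_e,\hat w_e^{\,m}-\bar w_e\rangle.$$

Let $F$ be the set of frequent items at the start of an epoch. Using the counts at that time, put $\sigma_F^2=\sum_{e\in F}v_e/m_e$. Call the epoch *lucky* if
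$$\sum_{e\in F}D_e(m_e)\ge\sigma_F-30/m_1.$$
Given the past, the left side is a sum of independent centered variables bounded by $1/m_1$, with variance $\sigma_F^2$.

- If $\sigma_F\ge10/m_1$, the Berry–Esseen theorem [17] bounds the error of the normal approximation by $0.56/(m_1\sigma_F)\le0.056$. The sum then exceeds $\sigma_F$ with probability at least $0.1$.
- Otherwise, Chebyshev's inequality shows that the sum is at least $-2\sigma_F\ge\sigma_F-30/m_1$ with probability at least $3/4$.

So each epoch is lucky with conditional probability at least $0.1$.

We also use a standard consequence of Ville's inequality. If $Z_t\in[0,1]$ is adapted and has conditional means $\mu_t$, then with probability at least $1-2e^{-\lambda}$, for all $s$,
$$\sum_{t\le s}Z_t\le2\sum_{t\le s}\mu_t+\lambda,\qquad\sum_{t\le s}\mu_t\le2\sum_{t\le s}Z_t+2\lambda.\tag{5}$$

The *good event* consists of the following statements.

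**(G1)** For every epoch, item, outcome and power of two $m\le n$,
$$|\hat w_e^{\,m}(i)-\bar w_e(i)|\le\min\left\{\sqrt{\tfrac\lambda m},\ \sqrt{\tfrac{2\bar w_e(i)\lambda}m}+\tfrac\lambda m\right\},\qquad|D_e(m)|\le\sqrt{\tfrac{2v_e\lambda}m}+\tfrac\lambda m.$$

**(G2)** Every simulation estimate has error at most $\varepsilon$. In each run of phase $j$, every partial sum of $\text{reward}-f(A,\bar w)$ has absolute value at most $\tau_j$.

**(G3)** The inequalities (5) hold for the indicator that $e$ is probed, both over logged steps and over the initialization of $e$. Over steps in runs, they also hold for
$$Z_t^{\rm f}=\sum_{e\text{ frequent, probed}}\frac1{m_e},\qquad Z_t^{\rm r}=\sum_{e\text{ rare, probed}}\delta_e.$$
Here counts are taken before the step. Both variables lie in $[0,1]$.

**(G4)** Every completed replay yields at least $T(e)$ outcomes of each item $e$.

**(G5)** Every completed phase has at least $R/20$ lucky epochs.

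**(G6)** At each proposal, the model $w^\dagger$ defined in A.3 is determined before the dithered models are drawn. If it meets the hypothesis of Lemma 1, then some drawn $u$ satisfies $f(A^*,u)\ge f(A^*,w^\dagger)-\varepsilon$.

Each individual statement fails with probability $O(e^{-\lambda})$. For (G1), use the inequalities of Hoeffding and Bernstein. For (G2), use Hoeffding's maximal inequality and $\tau_j^2/\ell_j=\lambda$. For (G4), statement (G3) and $T(e)\ge m_0$ show that a replay has mean yield at least $2T(e)$, so a Chernoff bound applies. Statement (G5) is another Chernoff bound, and (G6) follows from Lemma 1.

The number of statements is polynomial in $nd$. The good event therefore has probability at least $1-1/n$ when $C$ is large, and we work on it from now on. By (G4), an epoch has seen at least $T(e)\ge m_e$ outcomes of $e$ at every proposal, so all estimates exist.

We next show that every dithered model satisfies
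$$\mathrm{TV}(u_e,\bar w_e)\le\delta_e\ \ (e\text{ rare}),\qquad\mathrm{KL}(\bar w_e\|u_e)\le\frac{75k\lambda}{m_e}\ \ (e\text{ frequent}).\tag{6}$$
The first bound holds because $|u_e(i)-\bar w_e(i)|\le4dc_e$ for $i\ne i_e$. For the second, write $m=m_e$, $w_i=\bar w_e(i)$ and $b_i=m\hat w_e(i)+\lambda$. By (G1),
$$b_i\ge\max\{\lambda,\ mw_i/2-\lambda\}\ge(mw_i+\lambda)/5,$$
$$|b_i-(m+k\lambda)w_i|\le\sqrt{2mw_i\lambda}+2\lambda+k\lambda w_i.$$
We bound KL by the $\chi^2$ divergence and use $k\lambda\le m$:
$$\mathrm{KL}(\bar w_e\|u_e)\le\frac{15}m\sum_i\frac{2mw_i\lambda+4\lambda^2+k^2\lambda^2w_i^2}{mw_i+\lambda}\le\frac{75k\lambda}m.$$

### A.3 Proof of Lemma 2

**A comparison model.** For frequent $e$, let $w_e^\dagger$ be given by (2). For rare $e$, let
$$w_e^\dagger(i)=\bar w_e(i)\big(1+\eta_e(g_e(i)-\langle g_e,\bar w_e\rangle)\big),\qquad\eta_e=\min\{1,(v_em_1)^{-1/2}\},$$
with $\eta_e=1$ if $v_e=0$. This is a distribution, and
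$$\|w_e^\dagger-\bar w_e\|_1\le\eta_e\sqrt{v_e}\le m_1^{-1/2}\le c_e.$$
With (G1), this shows that $w^\dagger$ meets the hypothesis of Lemma 1.

Put $h_e=\langle g_e,w_e^\dagger-\bar w_e\rangle$ and $S=\sum_e\|w_e^\dagger-\bar w_e\|_1$. By (6) and Pinsker's inequality, $S^2=O(d^2\lambda/m_1)$, which is at most $1$ for large $C$. Expand (1) around $\bar w$. The terms of degree at least two have total absolute value at most $e^S-1-S\le S^2$. Hence
$$f(A^*,w^\dagger)\ge f^*+\sum_eh_e-O(d^2\lambda/m_1).\tag{7}$$
The implied constants in this subsection do not depend on $C$.

For frequent $e$, we have $|h_e-D_e(m_e)|\le k\lambda/m_1$. For rare $e$, we have $h_e=\eta_ev_e$, which lies between $\sqrt{v_e/m_1}-1/m_1$ and $\sqrt{v_e/m_1}$.

**One epoch.** Using the counts at the start of the epoch, define
$$a_e=\sqrt{\frac{v_e}{\max\{m_e,m_1\}}},\qquad\sigma^2=\sum_ea_e^2.$$
If the epoch is lucky, then at its first proposal
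$$\sum_eh_e\ge\sigma_F+\sum_{e\notin F}a_e-O(d\lambda/m_1)\ge\sigma-O(d\lambda/m_1).$$

Let $U$ be the set of items for which $\max\{m_e,m_1\}$ changes during the epoch. Outside $U$, the value $h_e$ stays fixed. By (G1), every item satisfies $|h_e|\le\sqrt{2\lambda}\,a_e+2k\lambda/m_1$ throughout the epoch. So at every proposal of a lucky epoch,
$$\sum_eh_e\ge\sigma-3\sqrt\lambda\sum_{e\in U}a_e-O(d\lambda/m_1).\tag{8}$$

Call the epoch *spoiled* if $3\sqrt\lambda\sum_{e\in U}a_e>\sigma$. In a lucky epoch that is not spoiled, (7), (8) and the choice of $m_1$ give $f(A^*,w^\dagger)\ge f^*-\varepsilon$ at every proposal. By (G6), some drawn model has $f(A^*,u)\ge f^*-2\varepsilon$. The oracle guarantee and (G2) then give $V\ge\gamma f^*-3\varepsilon$.

**Few epochs are spoiled.** If all $v_e$ vanish, none is. Otherwise, associate with each epoch the fraction $\phi=\sum_{e\in U}a_e^2/\sigma^2$.

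The epoch at least halves $a_e^2$ on $U$, so it multiplies $\sigma^2$ by at most $1-\phi/2$. Over the whole execution, $\sigma^2$ falls by a factor of at most $n$. Thus $\sum\phi\le2\ln n$, where the sum is over epochs. Each count doubles at most $\log_2n$ times, so $\sum|U|\le N\log_2n$.

By Cauchy–Schwarz, a spoiled epoch has $3\sqrt{\lambda|U|\phi}>1$. By Cauchy–Schwarz again, the number of spoiled epochs is at most
$$3\sqrt\lambda\sum\sqrt{|U|\phi}\le3\sqrt{2\lambda N\ln n\log_2n}<5\sqrt N\lambda^{3/2}\le R/20.$$
By (G5), every completed phase has a lucky epoch that is not spoiled. ∎

### A.4 Regret decomposition

The next lemma generalizes the decomposition over observed items in [12]. Let $P_e(A)$ be the probability that $A$ probes $e$ under $\bar w$.

**Lemma 3.** *For every action $A$ and every model $u$ that satisfies (6),*
$$f(A,u)-f(A,\bar w)\le\sqrt{2H}+G,$$
*where*
$$H=\sum_{e\text{ frequent}}P_e(A)\frac{75k\lambda}{m_e},\qquad G=\sum_{e\text{ rare}}P_e(A)\delta_e.$$

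*Proof.* Let $u'$ equal $u$ on frequent items and $\bar w$ on rare items. By the chain rule, the KL divergence between the transcripts of $A$ under $\bar w$ and $u'$ is at most $H$. Their total variation distance is thus at most $\sqrt{H/2}$, and so is the difference of their expected rewards.

Now couple $u'$ and $u$ optimally, item by item. The two executions can differ only if the one under $u'$ probes a rare item whose coupled outcomes differ. Whether an item is probed does not depend on its own outcome. The probability of a difference is therefore at most $\mathbb E_{u'}Z$, where $Z$ is the sum of $\delta_e$ over the probed rare items.

By (4), $Z\in[0,1]$, so $\mathbb E_{u'}Z\le G+\sqrt{H/2}$. Adding the two bounds proves the lemma. ∎

### A.5 Summing the regret

**Cost of a run.** By (G2), a surviving run in phase $j$ has $f(A,\bar w)\ge V-4\varepsilon_j$. Thus $f(A_{\rm best},\bar w)\ge V_{\rm low}$ at all times.

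The epoch given by Lemma 2 ends either with survival or with $V<V_{\rm low}$. Since $\varepsilon\le\varepsilon_j$, after phase $j$ we have
$$V_{\rm low}\ge\gamma f^*-7\varepsilon_j.\tag{9}$$
Every run of phase $j$ therefore has $V\ge\gamma f^*-14\varepsilon_j$. This is trivial for $j=0$.

If the run has length $s\le\ell_j$, the refutation rule and (G2) give $s(V-f(A,\bar w))\le4\tau_j+1$. Its scaled regret is thus at most $19\tau_j$.

**Number of runs.** At most $R$ runs survive in each phase. At most $N\lambda$ runs are interrupted in total, and at most one is cut off by the horizon.

Consider a refuted run of length $s$, and let $u$ be the model that produced its action. By (G2),
$$s\big(f(A,u)-f(A,\bar w)\big)>2\tau_j-s\varepsilon\ge\tau_j.$$
By Lemma 3, either $sG\ge\tau_j/2$ or $sH\ge\tau_j^2/(8\ell_j)=\lambda/8$.

The counts $m_e$ are constant within a run. While $m_e=m$, item $e$ is probed in at most $m$ logged steps. Hence
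$$\sum_tZ_t^{\rm f}\le N\lambda,\qquad\sum_tZ_t^{\rm r}=O\big(d^2\sqrt{\lambda m_1}\big).$$
By (G3), the sums over all runs satisfy
$$\sum sH=O(d\lambda^2),\qquad\sum sG=O\big(d^2\sqrt{\lambda m_1}\big).$$
So refuted runs of the first kind have total regret $O(d^2\sqrt{\lambda m_1})$, and there are $O(d\lambda)$ refuted runs of the second kind.

**Total.** By (G3), initialization takes $O(Nm_0/\beta)$ steps. Let $W_j$ be the sum of $(\gamma f^*-f(A_t,\bar w))^+$ over the steps logged by the end of phase $j$. The bounds above give
$$W_j=O(d\lambda^{3/2}\tau_j+\Gamma),\qquad\Gamma=\frac{Nm_0}\beta+d^2\sqrt{\lambda m_1}=O\!\left(\frac{d^7\lambda}\beta+d^3\lambda n^{1/4}\right).$$
The replays of phase $j$ cost at most $8RW_j$. By (9), step 3 costs at most $7n\varepsilon_J$. The failure of the good event contributes at most $1$. Since $J=O(\lambda)$,
$$R^\gamma(n)=O\!\left(\frac{\sqrt N\,d\,\lambda^4}{\varepsilon_J}+n\varepsilon_J+\sqrt N\lambda^{5/2}\,\Gamma\right).$$
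The first two terms are $O(N^{3/4}\sqrt{kn}\,\lambda^2)$. For the third, use $d^{7/2}\lambda^{7/2}n^{1/4}\le\lambda^2\sqrt n+d^7\lambda^5$. This proves the regret bound.

Any two proposals are separated by at least one play. There are thus at most $n$ proposals, which gives the bounds on oracle calls and running time. ∎

## B Appendix: Proof of Theorem 2

We construct a random instance and bound the average regret. Some realization then satisfies the bound.

### B.1 The instance

Outcomes $X_e$ lie in $\{0,1\}$, and we identify a model with its vector of means. Set
$$\eta=\sqrt{\frac N{200n}},\qquad\kappa=3\sqrt{\frac\Lambda N},\qquad B=\left\lfloor\frac{\sqrt N}{10^4\Lambda^{3/2}}\right\rfloor,\qquad\Delta=\eta\sqrt{\frac B{96}},$$
$$b=\frac\gamma2,\qquad\rho=\frac{\gamma(1-\gamma)}8,\qquad\alpha=\frac\rho{20\sqrt\Lambda}.$$
For large $C'$, the hypotheses give $\kappa B\le1/4$ and $1040\sqrt\Lambda\,\eta\le\Delta\le1$.

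Draw independent uniform sign vectors $\zeta,s\in\{\pm1\}^N$, and let $\bar w_e=1/2+\eta\zeta_e$. Let $\varphi(x)=1/(1+e^{-x})$. There are three kinds of actions.

- The action $A^\circ$ probes all items and earns
$$b+\alpha\varphi\Big(\Delta+\frac1{\sqrt N}\sum_es_e(X_e-\bar w_e)\Big).$$
- The action $A^+$ earns $1/\gamma$ times this amount.
- For each set $D\subseteq E$, item $e_0$ and sign $\xi$, a *decoy* probes $D\cup\{e_0\}$, flips its own fair coins $Y_e$, and earns
$$b+\alpha\varphi\Big(\frac1{\sqrt N}\sum_{e\in D}s_e(X_e-\bar w_e)+\frac1{\sqrt N}\sum_{e\notin D}(Y_e-\tfrac12)\Big)+\rho\,\xi\,(X_{e_0}-\tfrac12).$$

The given actions $A_e$ are decoys with $D=\emptyset$. The description of a decoy involves $(s_e,\zeta_e)$ only for $e\in D$.

All rewards lie in $[0,1]$. Apart from $A^+$, they lie in $[b-\rho/2,\,b+3\rho/2]$, and $b-\rho/2\ge\gamma(b+3\rho/2)$. An answer $A$ to a query $u$ is therefore valid whenever $f(A,u)\ge f(A^\circ,u)$. In particular, $A^\circ$ is always valid. Our oracle never returns $A^+$.

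**A replacement bound.** For a real $x$ and $h=\pm N^{-1/2}$, let
$$\psi(p)=p\,\varphi(x+(1-p)h)+(1-p)\,\varphi(x-ph).$$
The mean value theorem gives $|\psi'|\le h^2\sup|\varphi''|\le1/N$. Write $\omega(u)=\max_e|u_e-1/2|$. Under the model $u$, replacing any number of terms $s_e(X_e-u_e)/\sqrt N$ inside $\varphi$ by $(Y_e-1/2)/\sqrt N$ thus changes the expectation by at most $\omega(u)$ in total.

We draw two conclusions. First, choose $e_0$ and $\xi$ with $\xi(u_{e_0}-1/2)=\omega(u)$. Since $0\le\varphi'\le1$, the corresponding decoy $A$ satisfies
$$f(A^\circ,u)-f(A,u)\le\alpha\Big(\Delta+\frac1{\sqrt N}\sum_{e\notin D}s_e(u_e-\bar w_e)\Big)^++(\alpha-\rho)\,\omega(u).\tag{10}$$

Second, under $\bar w$ the normalized sum in $A^\circ$ is centered and has variance at most $1/4$. It lies in $[-1,1]$ with probability at least $3/4$, and $\varphi'\ge0.104$ on $[-1,2]$. So every decoy $A$ satisfies
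$$\gamma f^*-f(A,\bar w)\ge f(A^\circ,\bar w)-f(A,\bar w)\ge\frac{\alpha\Delta}{13}-2\rho\eta\ge\frac{\alpha\Delta}{26}.\tag{11}$$

Playing $A^\circ$ has nonnegative scaled regret. It remains to build a valid oracle that, with probability at least $1/2$, returns only decoys.

### B.2 The oracle

The oracle draws independent uniform variables $U_e\in[0,1]$. It keeps a counter $j$ and a vector $y$, both initially zero. Item $e$ is *hidden* while
$$U_e\le1-\kappa j-\kappa s_ey_e,\tag{12}$$
and *exposed* afterwards. Let $D$ be the set of exposed items. Inner products and Euclidean norms below are restricted to the currently hidden items.

On a query $u$, put
$$Z=\max\{\Delta,\ \omega(u)+\eta\},\qquad z=(u-\bar w)/Z\in[-1,1]^N.$$
The query is *near* if $Z=\Delta$ and *far* otherwise.

An *update* adds $z$ to $y$ and increments $j$. It cannot increase the right side of (12). For a near query, the oracle updates while $\langle y,z\rangle<N$. For a far query, it updates while $\langle y,z\rangle<-N$. It then returns the decoy in (10) for the current $D$.

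This process *halts* upon completing $B$ updates, or upon exposing more than $B'=20\kappa BN$ items. The actual oracle follows the process until it halts or is about to give an invalid answer. From then on, it returns $A^\circ$. We analyze the process without the validity check and bound the probabilities of these three events.

**Invalid answers.** Condition on $\zeta$, all outcomes, the coins of the learner and the decoys, and the history of updates and exposures. This history includes the signs $s_e$ of exposed items.

The decision to update does not use the signs of hidden items. The pairs $(s_e,U_e)$ of hidden items are therefore independent, each conditioned only on (12). Hence
$$\mathbb E[s_e\mid\text{history}]=-\frac{\kappa y_e}{1-\kappa j}.$$
By Hoeffding's inequality and a union bound, except with probability $qe^{-\Lambda}\le0.01$, every answer is given at a time when
$$\langle s,z\rangle\le-\frac{\kappa\langle y,z\rangle}{1-\kappa j}+\sqrt{2N\Lambda}.$$

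For a near query, this gives $\langle s,z\rangle\le-\sqrt N$, so the positive part in (10) vanishes. For a far query, it gives $\langle s,z\rangle\le8\sqrt{N\Lambda}$. In that case $\Delta\le Z\le2\omega(u)$, so the positive part is at most $18\sqrt\Lambda\,\omega(u)$. In both cases the right side of (10) is nonpositive, and the answer is valid.

**Too many exposures.** An update exposes each hidden item with conditional probability $\kappa/(1-\kappa j)\le2\kappa$. The expected number of exposures is thus at most $2\kappa BN$. It exceeds $B'$ with probability at most $0.1$.

**Too many updates.** A near update increases $\|y\|^2$ by at most $3N$. A far update decreases it by at least $N$. Exposures cannot increase it.

Suppose that $B$ updates are completed with at most $B'$ exposures, and that $B_1$ of the updates are near. Then $B_1\ge B/4$ and $\|y\|^2\le3NB_1$. Let $u^{(i)}$ and $Z_i$ be the query and the scale used in update $i$, and put
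$$\tilde u=\frac{\sum_iu^{(i)}/Z_i}{\sum_i1/Z_i}.$$
We have $\tilde u-\bar w=y/\sum_iZ_i^{-1}$ and $\sum_iZ_i^{-1}\ge B_1/\Delta$. Therefore
$$\|\tilde u-\bar w\|^2\le\frac{12N\Delta^2}B=\frac{N\eta^2}8.$$
The signs of $\tilde u_e-1/2$ thus recover $\zeta$ on all but at most $N/8$ hidden items.

Such an estimate is unlikely. Give the learner a *record*, revealed as events occur, that contains:

- the query index of each update;
- the identity, update index and signs $(s_e,\zeta_e)$ of each of the first $\lfloor B'\rfloor$ exposed items;
- whether and why the process halted.

Together with the queries, the record determines all answers and $\tilde u$. In nats, its entropy is at most
$$B\ln(q+1)+B'\ln(4NB+1)+\ln3\le(B+B')\Lambda+\ln3\le0.0061N+\ln3.$$

Given the record so far, outcomes of exposed items carry no further information about $\zeta$. Each play probes at most one hidden item. It therefore contributes at most $\mathrm{KL}(\mathrm{Ber}(1/2+\eta)\,\|\,\mathrm{Ber}(1/2))\le4\eta^2$. By the chain rule, the mutual information between $\zeta$ and the learner's whole view is
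$$I\le0.0061N+\ln3+4n\eta^2\le0.03N.$$

A fixed sign vector is within Hamming distance $N/8$ of $\zeta$ with probability at most $e^{-0.28N}$. By Fano's inequality, an estimate computed from the view is this close with probability at most $(I+\ln2)/(0.28N)\le0.12$.

### B.3 Conclusion

The three failure probabilities sum to less than $1/2$. With probability at least $1/2$, the oracle therefore returns only decoys, and the learner plays only decoys. No available action has negative scaled regret. By (11), the average of $R^\gamma(n)$ over instances is at least
$$\frac12\cdot\frac{n\alpha\Delta}{26}=\Omega\!\left(\gamma(1-\gamma)\frac{N^{3/4}\sqrt n}{\Lambda^{5/4}}\right).$$
This proves Theorem 2. ∎
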